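# Tight Bounds on Trust Observations for Large Aggregative Games on Sparse Unbalanced Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many stochastic trust observations are needed to approximate the Nash equilibrium of an aggregative game with malicious players. The game is strongly monotone, each of the $N$ legitimate players has influence $O(1/N)$ and bounded in-degree, and the observations are independent with gap at least $E$. Communication is unrestricted. For at most $N$ legitimate players, the minimax number of observations per link for mean squared error $\varepsilon$ at each player is $\Theta\big(E^{-2}\ln(\min\{N,\kappa/(1-\rho_1)\}/\varepsilon)\big)$. Here $\kappa$ measures the imbalance of the legitimate network, $\rho_1$ is its contraction factor, and the parameters $N,\kappa,1/(1-\rho_1),1/\varepsilon$ and the degree bound exceed absolute constants. Hence a number of observations independent of $N$ suffices on balanced, rapidly mixing networks. On unbalanced ones, every algorithm can be forced to use order $\ln N$, which contradicts a recently stated bound on the classification time. The optimal algorithm uses exhaustive search. A gradient-based algorithm controls the average error at an additional cost of order $E^{-2}\ln\ln N$.

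## I. INTRODUCTION

In an aggregative game, the cost of a player depends on its own strategy and on a sum over the population. Distributed Nash equilibrium (NE) seeking estimates this sum through a network [2]. Malicious players can corrupt the estimate by altering the messages they relay, or by speaking for a population that is not part of the game.

Stochastic trust observations offer protection without limiting the number of malicious players [3], [4]. Guo, Wang, Liu and Liu [1] bring this framework to aggregative games with unbalanced directed networks and heterogeneous observations. Their first listed contribution is a bound on the classification time that involves only the weakest pair of neighbors and not the number of players. Such a bound is especially attractive for aggregative games, whose populations are large.

Independence of the population size is known in other settings. Crowd vetting achieves it when neighbors have many common neighbors [5] or move and mix [6]. It is also shown in [5] that players who do not share observations need order $\ln N$ of them to classify all neighbors. On a known expander with a truthful majority, a central observer can classify most nodes [7], even with a constant number of noisy tests per node [8]. Without a central observer, [9] obtains almost-everywhere agreement on a known expander. On unknown undirected expanders, [10] estimates $\ln N$ within a constant factor, and [11] admits $O(\ln N)$ false identities per misclassified link.

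These results leave three difficulties for NE seeking. Firstly, the sum must be found within a small relative error, although its range of summation is unknown and the relays may lie. Secondly, the network is sparse and directed. Thirdly, an approximate NE tolerates some misclassified players, so lower bounds for exact or individual classification do not apply.

This paper determines how far independence of $N$ can be taken, for large games on networks of bounded in-degree. Its contributions are the following.

1. Lower bounds are proved for all algorithms, even when malicious players follow the protocol. Rapid mixing does not remove the factor $\ln N$ on unbalanced networks, so [1, Theorem 2] cannot hold as stated. The costs of imbalance and slow mixing persist in arbitrarily large populations.
2. A matching algorithm is constructed. Unlike [5]–[9], it needs no common neighbors, mobility, known topology or legitimate majority. Its error has the exponent claimed in [1], with a prefactor polynomial in $\kappa/(1-\rho_1)$. It shares cost data and is not computationally efficient.
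3. A gradient-based algorithm with multi-round communication is given. With suitable tuning, it reaches average error $\varepsilon$ using only $O(E^{-2}\ln\ln N)$ observations beyond the optimal order.

*Notation.* The letters $c,C$ denote positive absolute constants. $P_\Omega$ is the Euclidean projection and $e_i$ is a unit coordinate vector. A link $j\to i$ means that $i$ hears $j$. For probability laws, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, $\mathrm{KL}\le\chi^2$ and $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ [12, Ch. 2].

## II. PRELIMINARIES and PROBLEM FORMULATION

### A. Large aggregative games with malicious players

The players have labels $1,\dots,N'$. An unknown subset $\mathcal L$ of size $N$ is legitimate. Player $i\in\mathcal L$ minimizes $f_i(x_i,\sigma(x))$ over $\Omega_i$, where $\sigma(x)=\sum_{j\in\mathcal L}\phi_j(x_j)$. Write $G_i(x_i,\sigma(x))$ for the gradient of this cost in $x_i$, and $G(x)$ for the stacked gradients.

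Cost data $(\Omega_i,\phi_i,G_i)$ are *well formed* if $\Omega_i$ is a nonempty convex compact subset of the unit ball of $\mathbb R^p$, and $\phi_i:\Omega_i\to[-1,1]$ and $G_i:\Omega_i\times\mathbb R\to\mathbb R^p$ are continuous.

**Assumption 1.** Legitimate cost data are well formed. The mapping $G$ is $\mu$-strongly monotone and $\|G_i(x_i,\sigma(x))\|\le M$. Each $\phi_i$ is $L_3$-Lipschitz, and each $G_i$ is $(L_2/N)$-Lipschitz in $\sigma$.

This is the game model of [1], normalized so that one player has influence $O(1/N)$ on another. The NE $x^*$ is unique and satisfies $x^*=P_\Omega[x^*-G(x^*)]$.

**Assumption 2.** The subgraph induced by $\mathcal L$ is strongly connected. Each legitimate player hears at most $d$ other players, legitimate or malicious.

Let $d_i$ count the legitimate in-neighbors of $i$. As in [1], the matrix $A$ gives weight $a_{ij}=1/(d_i+1)$ to each of them and to $i$. Let $v^TA=v^T$ with $\sum_iv_i=1$, and let $\|f\|_v^2=\sum_iv_if_i^2$. Define

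$$\rho_1=\|A-1_Nv^T\|_v,\qquad \kappa=v_{\max}/v_{\min}.$$

If $A$ is doubly stochastic, then $\kappa=1$. On an undirected network, $v_i$ is proportional to $d_i+1$.

### B. Trustworthiness values

**Assumption 3.** The observations $\tau_{ij,k}\in[0,1]$ made by $i\in\mathcal L$ on links $j\to i$ are mutually independent, with means $\frac12+E_{ij}$. For some $0<E\le\frac14$, one has $E_{ij}\ge E$ if $j\in\mathcal L$ and $E_{ij}\le-E$ otherwise.

Each player knows $N'$, its label, its in-neighbors and its own cost data. An *$n$-observation algorithm* uses $n$ observations per link and any finite number of communication rounds, after which each player outputs $x_i$. It may be randomized.

An *instance* consists of a network, a set $\mathcal L$, a game, observation laws and an attack. In general, malicious messages may depend on all observations. An attack is *passive* if the malicious players run the prescribed algorithm on observations that they generate themselves.

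**Problem 1.** Find the least $n$, denoted $n^*$, for which some algorithm guarantees $\max_{i\in\mathcal L}\mathbb E\|x_i-x_i^*\|^2\le\varepsilon$ on all instances that satisfy Assumptions 1–3 with $N\le\bar N$, $\kappa\le\bar\kappa$ and $\rho_1\le\bar\rho$.

## III. Lower bounds for NE seeking

This section hides a large part of the game behind a few legitimate links, which are mixed with many malicious ones.

The constructions use known expanders. For a graph $X$ with edge signs $\eta_{gg'}\in\{\pm1\}$, the *lift* has vertices $(g,\pm1)$ and edges joining $(g,a)$ to $(g',a\eta_{gg'})$.

**Lemma 1** ([13], [14]). There is an infinite set $\mathfrak M$ of integers, with bounded ratios between consecutive elements, with the following property. For $m\in\mathfrak M$, there is a 6-regular graph $X$ on $m$ vertices with girth at least $\frac13\ln m$ and second largest adjacency eigenvalue at most $2\sqrt5$. Some signing $\eta^1$ of $X$ has a lift that obeys the same eigenvalue bound.

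Since $6-2\sqrt5>1$, both graphs satisfy

$$\sum_g(f_g-\bar f)^2\le\sum_{\{g,g'\}\text{ edge}}(f_g-f_{g'})^2,\tag{1}$$

where $\bar f$ is the mean of $f$.

**Theorem 1.** Let $d=15$, $(\mu,L_2,L_3,M)=(1,3,1,4)$ and $m\in\mathfrak M$, and let the integer $\ell$ exceed an absolute constant. In each of cases 1)–3), every $n$-observation algorithm has $\frac1N\mathbb E\|x-x^*\|^2\ge c$ on some instance of the kind described.

1) *Imbalance.* $n\le\ln\ell/(88E^2)$. The instance has $\ell\le N\le3\ell$, $1-\rho_1\ge c$, $\kappa\le10^4\ell^7$, and all $|E_{ij}|=E$.

2) *Imbalance in a large population.* $n\le\ln(\ell-1)/(6\sqrt E)$. The instance has $m\ell\le N\le3m\ell$, $1-\rho_1\ge c$, $\kappa\le10^4\ell^7$, and heterogeneous gaps.

3) *Slow mixing in a large population.* $n\le\ln\ell/(88E^2)$. The instance is undirected, with $m\ell\le N\le3m\ell$, $1-\rho_1\ge c/\ell^2$, $\kappa\le10$, and all $|E_{ij}|=E$.

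In addition:

4) *Accuracy.* For every $n$ and every $n$-observation algorithm, some player has $\mathbb E|x_i-x_i^*|^2\ge ce^{-44nE^2}$ on an undirected instance with $m\le N\le3m$, $1-\rho_1\ge c$ and $\kappa\le10$.

All attacks are passive. The bounds hold even if the whole graph and all cost functions are public.

Two further lemmas prepare the proof. Put $\mathcal D(f)=\sum_{j\to i}v_i(f_i-f_j)^2$, where the sum is over links inside $\mathcal L$.

**Lemma 2.** If all $d_i\le9$ and $\operatorname{Var}_vf\le B\,\mathcal D(f)$ for all $f$, then $1-\rho_1\ge1/(200B)$.

*Proof.* All nonzero weights are at least $1/10$. By stationarity,

$$\|f\|_v^2-\|Af\|_v^2=\frac12\sum_iv_i\sum_{j,j'}a_{ij}a_{ij'}(f_j-f_{j'})^2\ge\frac{\mathcal D(f)}{100},$$

where only terms with $j=i$ or $j'=i$ were kept. Taking $v^Tf=0$ gives $1-\rho_1^2\ge1/(100B)$. ∎

All constructions use one game, with a public parameter $N_0$:

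$$\Omega_i=[0,1],\qquad\phi_i(x_i)=x_i,\qquad f_i=\tfrac12x_i^2+x_i(\sigma/N_0-1).\tag{2}$$

Here $G_i=(1+1/N_0)x_i+\sigma/N_0-1$, so Assumption 1 holds with the stated constants when $N\le3N_0$. Every equilibrium strategy equals $y(N)=N_0/(N_0+N+1)$, and

$$y(N_0)-y(N)\ge1/40\quad\text{if }N\ge5N_0/4.\tag{3}$$

**Lemma 3.** Fix a graph and a set $\mathcal K$ of at least $N_0$ players. Consider two distributions of instances, called ensembles 0 and 1, with game (2) and passive attacks. Suppose that:

- in ensemble 0, $N=N_0$, and given all outputs, each member of $\mathcal K$ is legitimate with probability at least $\frac12$;
- in ensemble 1, $\mathcal K\subseteq\mathcal L$, $N\le3N_0$, and $\mathbb P_1\{N\ge5N_0/4\}\ge\frac12$;
- the joint laws of all observations, real and generated, are within total variation $\frac14$.

Then every algorithm has $\frac1N\mathbb E\|x-x^*\|^2\ge10^{-6}$ on some instance.

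*Proof.* All players run the algorithm, so the two laws of the outputs are within total variation $\frac14$. Let $Z$ be the event that at least half of $\mathcal K$ output values within $1/80$ of $y(N_0)$. Then

$$\mathbb P_0\{Z^c\}+\mathbb P_1\{Z,\ N\ge5N_0/4\}\ge\tfrac14.$$

One of these events has probability at least $\frac18$. Conditional on the first, the expected average squared error is at least $\frac14\cdot80^{-2}$. On the second, it is at least $\frac16\cdot80^{-2}$ by (3). ∎

The proof of Theorem 1 can now be given.

*Proof.* Let $P_\pm$ be the Bernoulli laws with means $\frac12\pm E$. Then $\chi^2(P_+\|P_-)=16E^2/(1-4E^2)\le22E^2$. In cases 1) and 3), therefore,

$$1+\chi^2(P_+^{\otimes n}\|P_-^{\otimes n})\le e^{22nE^2}\le\ell^{1/4}.\tag{4}$$

Below, a *tree* is a binary tree of depth at most $\log_2\ell$ with vertices numbered $1,\dots,\ell$.

**The network for 1) and 2).** A group consists of a near tree, a far tree and $\ell$ gateways. The root of the near tree is the hub. The links are as follows.

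- In both trees, each parent hears its children.
- Every gateway hears the root of the far tree.
- Vertex $u$ of the near tree hears gateway $u$.
- Every other member of the group hears the hub.

Case 1) uses one group. Case 2) uses $m$ groups, whose hubs are joined in both directions according to $X$.

Near trees are always legitimate. They form $\mathcal K$, and $N_0=|\mathcal K|$. Any set of gateways may be legitimate, and a far tree is legitimate exactly when one of its gateways is. Assumption 2 holds, with all $d_i\le9$.

To bound $\kappa$, let $o_g$ be the hub of group $g$. In case 2), stationarity across the boundary of each group shows that $v_{o_g}/(d_{o_g}+1)$ is harmonic on $X$, hence constant. Thus hub weights differ by at most a factor of 10. Since all members hear the hub, the total weight of group $g$ is at most $10v_{o_g}$.

A link $j\to i$ implies $v_j\ge v_i/10$. Every legitimate member reaches its hub within $2\log_2\ell+2$ links, so its weight is at least $v_{o_g}/(100\ell^7)$. Hence $\kappa\le10^4\ell^7$.

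To bound $\rho_1$, let $o(i)$ be the hub of $i$, and let $\bar f$ be the mean of $f$ over the hubs. By (1),

$$\operatorname{Var}_vf\le2\sum_iv_i(f_i-f_{o(i)})^2+20\sum_gv_{o_g}(f_{o_g}-\bar f)^2\le202\,\mathcal D(f).$$

Lemma 2 gives $1-\rho_1\ge c$.

The only malicious players heard by legitimate ones are gateways. On all links that do not leave a gateway, let the observations, real or generated, have law $P_+$. The execution then depends on the instance only through the observations of the gateways.

In ensemble 0, no gateway is legitimate. In ensemble 1, each gateway is legitimate independently with probability $1/\ell$, and then has law $P_+$. Each far tree is then legitimate with probability at least $1-e^{-1}$. By Markov's inequality applied to the malicious fraction, at least a quarter of the far trees are legitimate with probability at least $\frac12$. It remains to verify the last condition of Lemma 3.

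**1)** Give malicious gateways the law $P_-$. By independence and (4), the $\chi^2$ divergence of ensemble 1 from ensemble 0 is at most

$$(1+\ell^{1/4}/\ell^2)^\ell-1\le\exp(\ell^{-3/4})-1.$$

Lemma 3 applies for large $\ell$.

**2)** We may assume $n\ge1$. Let $\pi_0,\dots,\pi_n$ be the extremal points of the Chebyshev polynomial $T_n$, mapped affinely to $[0,\frac12-E]$. Lagrange interpolation gives numbers $b_j$ such that

$$Q(\tfrac12+E)=\sum_jb_jQ(\pi_j)\quad\text{whenever }\deg Q\le n.\tag{5}$$

In particular, $\sum_jb_j=1$. The signs of the $b_j$ alternate in the same way as the values of $T_n$ at the nodes. Hence

$$T:=\sum_j|b_j|=T_n\Big(1+\frac{8E}{1-2E}\Big)\le e^{n\sqrt{32E}}\le\ell-1,$$

where $\operatorname{arccosh}(1+z)\le\sqrt{2z}$ was used.

Choose the gateways independently. In ensemble 1, a gateway is malicious with Bernoulli mean $\pi_j$ with probability $(1-1/\ell)|b_j|/T$. In ensemble 0, this probability is

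$$(1-1/\ell)|b_j|/T+b_j/\ell.$$

The latter numbers are nonnegative because $T\le\ell-1$, and they sum to one.

The probability of any string of $n$ observations is a polynomial of degree $n$ in the mean. By (5), the two ensembles give *identical* observation laws, whatever $m$ is. Lemma 3 applies.

**3)** Place an undirected tree at each pair $(g,\pm1)$, where $g$ is a vertex of $X$. For every edge $gg'$, join each of the four pairs of trees $(g,a),(g',a')$ by a bundle of $\ell$ gateways. Gateway $u$ of a bundle is linked in both directions to vertex $u$ of each of its two trees. All degrees are at most 15.

Let $\eta^0\equiv1$. In ensemble $b\in\{0,1\}$, draw independent uniform signs $\zeta_g$ and put $\eta_{gg'}=\eta^b_{gg'}\zeta_g\zeta_{g'}$. In every bundle that belongs to the lift of $\eta$, mark one uniformly chosen gateway. Links leaving unmarked gateways have law $P_-$. All other links have law $P_+$.

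The lift of $\eta$ is isomorphic to that of $\eta^b$. In ensemble 1 it is connected, and all trees and marked gateways are declared legitimate. In ensemble 0 it consists of two copies of $X$. A fair coin selects the copy whose trees and marked gateways are legitimate.

Malicious players generate their observations from the laws just specified, so the coin does not affect the execution. Take $N_0=m(\ell+3)$ and let $\mathcal K$ be the set of all tree vertices. Then $N=2N_0$ in ensemble 1, and the first two conditions of Lemma 3 hold.

The legitimate graph is undirected with $d_i\le9$, so $\kappa\le10$. Assign each marked gateway to one adjacent tree. Each root then serves at most $\ell+6$ players, along paths of at most $\ell$ links. Roots of adjacent trees are joined by paths of at most $2\ell$ links, and each link lies on at most six such paths. Cauchy–Schwarz along these paths and (1) give $\operatorname{Var}_vf\le C\ell^2\mathcal D(f)$. Thus $1-\rho_1\ge c/\ell^2$.

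Let $Q_1$ and $Q_0$ be the laws of the observations of a bundle with and without a mark. Each gateway is observed $2n$ times, so (4) gives $\chi^2(Q_1\|Q_0)\le\ell^{1/2}/\ell$.

Let $W_\pm$ be the law of the four bundles over an edge $e$ when $\eta_e=\pm1$. Write $W_\pm=(1\pm r_e)W$, where $W=(W_++W_-)/2$. Then $|r_e|\le1$, $\mathbb E_Wr_e=0$, and

$$\lambda:=\mathbb E_Wr_e^2\le\mathbb E_W|r_e|=\mathrm{TV}(W_+,W_-)\le4\,\mathrm{TV}(Q_1,Q_0)\le2\ell^{-1/4}.$$

Relative to the product of the laws $W$, ensemble $b$ has density

$$\mathbb E_\zeta\prod_{e=gg'}(1+\eta_e^b\zeta_g\zeta_{g'}r_e)=\sum_{F\text{ even}}\ \prod_{e\in F}\eta^b_er_e.$$

Here an edge set is even if all its degrees are even. The summands are orthogonal, and every even set is a disjoint union of cycles. There are at most $m6^k$ cycles of length $k$. If $\gamma$ is the girth, the $\chi^2$ divergence from the product law is therefore

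$$\sum_{F\ne\emptyset\text{ even}}\lambda^{|F|}\le\exp\Big(m\sum_{k\ge\gamma}(6\lambda)^k\Big)-1.$$

For large $\ell$, one has $6\lambda\le e^{-6}$. Since $m\le e^{3\gamma}$ and $\gamma\ge3$, the exponent is at most $2e^{-9}$. Both ensembles are thus within total variation $\frac18$ of the same law, and Lemma 3 applies.

**4)** Take $X$ and its expanding lift as disjoint graphs. Add a player $i$, linked in both directions to one vertex of each. In each of two instances, $\mathcal L$ consists of $i$ and one of the graphs. The other graph generates observations from $P_+$. Use (2) with $N_0=m+1$. The bounds on $\kappa$ and $\rho_1$ follow from $d_i\le7$, (1) and Lemma 2.

With Bernoulli laws $P_\pm$, the two instances differ only on the two links into $i$. Their KL divergence is at most $44nE^2$. Every test between them therefore errs with probability at least $\frac14e^{-44nE^2}$ on one of them. By (3), the claim follows. ∎

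**Remark 1.** In [1, Theorem 2], the time $T_f$ after which all links are correctly classified is stated to satisfy $\mathbb P\{T_f=k\}\le\exp(-2E^2\sum_{j<k}S_j)$, where $S_j\ge1$ observations are taken in iteration $j$. Summing over $k$ would give an $n$ depending only on $E$ and $\varepsilon$, after which all links are correct with probability $1-\varepsilon$. The players could then exchange cost data and compute $x^*$.

Theorem 1-1) excludes this. The proof in [1] treats the last link to settle as fixed, although that link is random. For the individual classification rule, growth with $N$ already appears in [5]. Theorem 1 shows that cooperation, rapid mixing and tolerance of a small constant error do not remove it.

**Remark 2.** Case 1) uses a sparse-mixture calculation in the manner of [15]. Case 2) uses Chebyshev moment matching as in [16]. The twisted lift in case 3) follows an idea of [17]. Heterogeneity is essential to the construction in case 2): with a single known malicious law, averaging over all gateways would separate the ensembles as $m\to\infty$.

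## IV. Resilient NE seeking algorithms

This section gives an algorithm that matches Theorem 1, followed by a gradient-based alternative. Throughout, $q=e^{-2nE^2}$, and player $i$ trusts the set

$$\mathcal T_i=\Big\{j:\ j\to i,\ \sum_{k=1}^n(\tau_{ij,k}-\tfrac12)\ge0\Big\}.$$

By Hoeffding's inequality, each link into $\mathcal L$ is misclassified with probability at most $q$. These events are independent. When $n$ is fixed and $N$ is large, many links may be misclassified.

### A. The selection of a candidate population

The *record* of a player consists of its trusted set and its cost data. Records are relayed together with their paths, as in [18]. Each player then searches for a network that explains what it has received. This search is inspired by [9], and testing a reported network for expansion appears in [10].

**Definition 1.** A *candidate* at player $i$ is a set of labels $V\ni i$, with a record assigned to each $u\in V$. Each record has at most $d$ trusted labels $\mathcal T_u$ and well-formed cost data. The links of the candidate are $j\to u$ for $j\in\mathcal T_u\cap V$. Every path of at most $D$ such links from $u$ to $i$ must have delivered the record assigned to $u$.

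A set $R\subseteq V$ is *rooted* if it contains $i$ and each of its members has a path to $i$ inside $R$. Define

$$F(R)=\sum_{u\in R}\Big(|\mathcal T_u\cap(V\setminus R)|-|\mathcal T_u\setminus V|\Big).$$

Thus $F(R)$ counts the trusted links entering $R$ that the candidate accepts, minus those it rejects. For a parameter $h>0$, the *score* of the candidate is the least $s\ge0$ such that

$$F(R)\ge\frac h2|R|\Big(1-\frac{|R|}{|V|}-s\Big)\quad\text{for all rooted }R.\tag{6}$$

**Algorithm 1** (NE seeking by candidate selection, at player $i$).

1. Form $\mathcal T_i$ and the record of $i$.
2. For $D$ rounds, transmit all stored records with their paths. From each $j\in\mathcal T_i$, accept at most one record for each path ending in $j$, and append $i$ to that path.
3. Select a candidate $V'$ of least score.
4. With its cost data, solve $\hat x_u=P_{\Omega_u}[\hat x_u-G_u(\hat x_u,\hat\sigma)]$ for all $u\in V'$, where $\hat\sigma=\sum_{u\in V'}\phi_u(\hat x_u)$. Output $x_i=\hat x_i$.

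The set $\mathcal L$ with the true records is always a candidate. Scores take finitely many values, so Step 3 is well defined. Step 4 has a solution by Brouwer's theorem.

### B. Convergence analysis

**Theorem 2.** Suppose that Assumptions 1–3 hold and $0<h\le\max\{(1-\rho_1)/\kappa,\ 1/N\}$. Under any attack, Algorithm 1 satisfies

$$\mathbb E\|x_i-x_i^*\|^2\le C_1\big[(d/h)^3e^{-2nE^2}+\theta^2\big]\quad\text{for every }i\in\mathcal L.$$

Here $\theta=0$ if $D\ge N$, and $\theta=4d\ln(2dN)/(hD)$ otherwise. The constant $C_1$ depends only on $L_2/\mu$ and $L_3$.

The proof rests on three lemmas. The true candidate has a small score, candidates with small scores nearly coincide, and nearly equal populations have nearby equilibria.

For $R\subseteq\mathcal L$, let $\delta(R)$ count the links from $\mathcal L\setminus R$ into $R$. Let $b(R)$ count the misclassified links whose heads lie in $R$.

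**Lemma 4.** Outside an event of probability at most $4q(ed/h)^3$, the true candidate at $i$ has score at most $s_0=4b(\mathcal L)/(hN)$.

*Proof.* Write $R^c=\mathcal L\setminus R$. Applying the definition of $\rho_1$ to the centered indicators of $R$ and $R^c$ gives

$$\sum_{u\in R,\ j\in R^c}v_ua_{uj}\ge(1-\rho_1)v(R)v(R^c).$$

The left side is at most $v_{\max}\delta(R)/2$, and $v(R)v(R^c)\ge v_{\min}\min\{|R|,|R^c|\}/2$. Strong connectivity also gives $\delta(R)\ge1$ for nonempty proper $R$. Hence

$$\delta(R)\ge h\min\{|R|,\ N-|R|\}.\tag{7}$$

For the true candidate, $F(R)\ge\delta(R)-b(R)$. If $|R|>N/2$, then $b(R)\le h|R|s_0/2$, and (7) implies (6) with $s=s_0$. If $|R|\le N/2$ and $b(R)\le\delta(R)/2$, then $F(R)\ge h|R|/2$, and (6) again holds.

In the remaining case, put $k=\lfloor\delta(R)/2\rfloor+1$. The set $R$ is rooted in the legitimate graph and satisfies

$$\delta(R)<2k,\qquad|R|\le2k/h,\qquad b(R)\ge k.$$

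To count rooted sets with the first two properties, explore backward from $i$ in a fixed order. For each legitimate link into a member already reached, ask whether its tail belongs to $R$. There are at most $T=\lfloor2dk/h\rfloor$ questions, and fewer than $2k$ answers are negative. The positions of the negative answers determine $R$. The number of such sets is therefore at most

$$\sum_{j\le2k}\binom Tj\le(ed/h)^{2k}.$$

For each of them, $\mathbb P\{b(R)\ge k\}\le\binom Tkq^k\le(2edq/h)^k$. With $z=2q(ed/h)^3$, the total probability is at most $\min\{1,\sum_{k\ge1}z^k\}\le2z$. ∎

**Lemma 5.** Suppose that $\theta\le1$ and the true candidate has score at most $s_0$. Then there is a set $R\subseteq\mathcal L\cap V'$ containing $i$, on which the selected records are true, such that

$$\Delta:=\Big(1-\frac{|R|}N\Big)+\Big(1-\frac{|R|}{|V'|}\Big)\le2s_0+4\theta.$$

*Proof.* Put $R_0=\{i\}$. Obtain $R_{t+1}$ by adding all labels of $\mathcal L\cap V'$ that are trusted by a member of $R_t$. By induction for $t\le D$, each member of $R_t$ has a path of length at most $t$ to $i$ that is common to both candidates. Definition 1 then forces its two records to agree. In particular, $R_t$ is rooted in both candidates.

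Let $c_t$ count the trusted links into $R_t$ from $(\mathcal L\cap V')\setminus R_t$. Let $F$ and $F'$ refer to the two candidates. A link whose tail belongs to exactly one candidate contributes $+1$ to one function and $-1$ to the other. A link whose tail belongs to neither contributes negatively to both. Thus

$$F(R_t)+F'(R_t)\le2c_t.$$

Both scores are at most $s_0$. Adding the two inequalities (6) for $R=R_t$ gives $\Delta\le2s_0+4c_t/(h|R_t|)$. It suffices to find $t<D$ with $c_t\le\theta h|R_t|$.

If $D\ge N$, the sets stop growing and some $c_t$ is zero. Otherwise, let $w_t$ be one plus the number of trusted links inside $R_t$. Then $w_t\le2d|R_t|$ and $w_{t+1}\ge w_t+c_t$. If no suitable $t$ existed, one would have

$$w_D>(1+\theta h/(2d))^D\ge e^{D\theta h/(4d)}=2dN,$$

which is impossible. ∎

**Lemma 6.** For the set in Lemma 5, if $\Delta\le\frac12$, then

$$\|\hat x_i-x_i^*\|\le\frac{3L_2}{\mu}\Big(1+\frac{L_2L_3}{\mu}\Big)\Delta.$$

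*Proof.* For $U\subseteq R$, let the legitimate profile $y^U$ equal $\hat x$ on $U$ and $x^*$ elsewhere. For $u\in R$, adding the two equilibrium inequalities gives

$$\big\langle G_u(\hat x_u,\hat\sigma)-G_u(x_u^*,\sigma(x^*)),\ \hat x_u-x_u^*\big\rangle\le0.$$

Sum over $u\in U$, and use strong monotonicity at $y^U$ and $x^*$ together with the Lipschitz bound in $\sigma$. This yields

$$\mu\|y^U-x^*\|\le\frac{L_2}N\sqrt{|U|}\ |\sigma(y^U)-\hat\sigma|.\tag{8}$$

Since $\Delta\le\frac12$, one has $|V'|\le2N$. Therefore

$$|\sigma(y^R)-\hat\sigma|\le|\mathcal L\setminus R|+|V'\setminus R|\le3\Delta N.$$

By (8), $\|y^R-x^*\|\le3L_2\Delta\sqrt N/\mu$. It follows that

$$|\sigma(y^{\{i\}})-\hat\sigma|\le3\Delta N+L_3\sqrt N\,\|y^R-x^*\|\le3\Delta N(1+L_2L_3/\mu).$$

Apply (8) with $U=\{i\}$. ∎

*Proof of Theorem 2.* The squared error never exceeds 4, so assume $\theta\le1$. Outside the exceptional event of Lemma 4, Lemmas 5 and 6 bound the squared error by a constant times $\min\{1,\Delta^2\}$, hence by a constant times $s_0+\theta^2$. Finally, $\mathbb Es_0\le4dq/h$, and the exceptional event contributes at most $16q(ed/h)^3$. ∎

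The two theorems together solve Problem 1.

**Corollary 1.** Fix $d\ge15$ and $(\mu,L_2,L_3,M)=(1,3,1,4)$. There is an absolute constant $C_0$ such that, whenever $\bar N$, $\bar\kappa$, $1/(1-\bar\rho)$ and $1/\varepsilon$ are at least $C_0$,

$$n^*=\Theta\Big(\frac1{E^2}\ln\frac\Gamma\varepsilon\Big),\qquad\Gamma=\min\Big\{\bar N,\ \frac{\bar\kappa}{1-\bar\rho}\Big\}.$$

The implied constants depend only on $d$. If only instances with $N\ge\bar N/C_0$ are admitted, the same order holds when either $E$ or $\bar\kappa$ is fixed, with constants that also depend on the fixed quantity.

*Proof.* For the upper bound, use Theorem 2 with $h=1/\Gamma$ and $D=N'$.

Theorem 1-4) gives $n^*\ge cE^{-2}\ln(1/\varepsilon)$, which suffices when $\Gamma$ is bounded. For large $\Gamma$, take $\ell=\lfloor\Gamma^{1/15}\rfloor$. At least one of $\bar\kappa$ and $1/(1-\bar\rho)$ is at least $\sqrt\Gamma$. In the first case the instances of Theorem 1-1) are admissible. In the second, those of Theorem 1-3) with the smallest $m$ are admissible. Thus $n^*\ge cE^{-2}\ln\Gamma$.

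For the last statement, take the largest $m\in\mathfrak M$ with $3m\ell\le\bar N$, or with $3m\le\bar N$ in case 4). If $E$ is fixed, use case 2) in place of case 1). If $\bar\kappa$ is fixed, case 3) applies for all large $\Gamma$. ∎

**Remark 3.** Error $\varepsilon$ requires only $D=O(d\ln(2dN)/(h\sqrt\varepsilon))$ relay rounds. If one observation is drawn per round, the total time is $n+D$, so the term that grows with $N$ is not multiplied by $E^{-2}$. If $E$ is known but the network parameters are not, the choice $h=e^{-nE^2/3}$ with $D=N'$ attains the order in Corollary 1.

### C. A gradient-based algorithm

The next algorithm keeps cost functions private and sends vectors of length $O(N')$, as the algorithm of [1] does. Like [11], it limits malicious influence by stopping the averaging after one mixing time. It uses a threshold $\underline v>0$ and $S$ rounds per iteration.

**Algorithm 2** (NE seeking by truncated multi-round communication). Player $i$ starts from any $x_{i,1}\in\Omega_i$. For $k=1,\dots,K$:

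1. Set $u_i=e_i\in\mathbb R^{N'}$ and $w_i=\phi_i(x_{i,k})e_i$.
2. For $S$ rounds, replace $(u_i,w_i)$ by its average over $\mathcal T_i\cup\{i\}$. A received pair is replaced by zero unless $\|u\|_1\le1$ and $|w|\le u$ entrywise.
3. With $\alpha_k=2/(\mu(k+1))$, set
$$\hat\sigma_i=\sum_j\frac{[w_i]_j}{\max\{[u_i]_j,\underline v\}},\qquad x_{i,k+1}=P_{\Omega_i}[x_{i,k}-\alpha_kG_i(x_{i,k},\hat\sigma_i)].$$

**Theorem 3.** Suppose that Assumptions 1–3 hold and $\rho_1^S\le\underline v\le v_{\min}/2$. Under any attack, Algorithm 2 satisfies

$$\frac1N\mathbb E\|x_{K+1}-x^*\|^2\le\frac{8M^2}{\mu^2(K+1)}+\frac{48L_2^2\,dS}{\mu^2(N\underline v)^2}\,e^{-2nE^2}.$$

*Proof.* Compare Step 2 with an ideal run that uses $A$. Since $|[A^S]_{ij}/v_j-1|\le\rho_1^S/\sqrt{v_iv_j}\le\frac12$, every entry of $A^S$ is at least $\underline v$. The ideal run therefore returns $\sigma(x_k)$ exactly.

Let $z_i^l$ be the $1$-norm distance between the actual and ideal pairs after $l$ rounds. Always $z_i^l\le4$. If all links into $i$ are correctly classified, then $z_i^{l+1}\le[Az^l]_i$. Let $\chi$ be the indicator vector of the remaining legitimate players. Then $z^S\le4\sum_{l<S}A^l\chi$, so

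$$\mathbb E(z_i^S)^2\le4\,\mathbb Ez_i^S\le16Sdq.$$

On the convex set $|w|\le u$, both partial derivatives of $w/\max\{u,\underline v\}$ have magnitude at most $1/\underline v$. Hence $|\hat\sigma_i-\sigma(x_k)|\le z_i^S/\underline v$. Each gradient thus has mean squared error at most $\xi=16L_2^2Sdq/(N\underline v)^2$.

Put $a_k=\frac1N\mathbb E\|x_k-x^*\|^2$. Nonexpansiveness of the projection, strong monotonicity and Young's inequality give

$$a_{k+1}\le(1-\mu\alpha_k)a_k+\alpha_k\xi/\mu+2\alpha_k^2(M^2+\xi).$$

Multiplying by $k(k+1)$ and using $\alpha_k\le1/\mu$ yields

$$k(k+1)a_{k+1}\le(k-1)k\,a_k+(6k\xi+8M^2)/\mu^2.$$

Summing over $k$ proves the bound. ∎

**Remark 4.** Suppose that $\underline v$ is of order $1/(\kappa N)$ and $S$ is of order $\ln(2\kappa N)/(1-\rho_1)$. This tuning requires bounds on the network parameters and a constant-factor estimate of $N$. For fixed game constants and $N\ge3$, average error $\varepsilon$ is then reached with $O(1/\varepsilon)$ gradient computations per player and

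$$n=O\Big(\frac1{E^2}\Big[\ln\frac{d\kappa}{(1-\rho_1)\varepsilon}+\ln\ln N\Big]\Big).$$

No network-wide reset is used.

## V. CONCLUSION

For large strongly monotone aggregative games with bounded in-degree and independent trust observations, the minimax number of observations per link has order $E^{-2}\ln(\min\{N,\kappa/(1-\rho_1)\}/\varepsilon)$. Over the network classes defined by these parameters, it stays bounded as the population grows exactly when $\kappa/(1-\rho_1)$ does. This identifies the range in which the independence of $N$ sought in [1] can be recovered for approximate equilibria.

Two questions remain open. The first is whether a polynomial-time algorithm can avoid the term $\ln\ln N$. The second is the exact dependence on $E$ of the cost of imbalance when the population is required to be much larger than every power of $\kappa$. The bounds proved here for that regime are of order $E^{-1/2}\ln\kappa$ and $E^{-2}\ln\kappa$.

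## References

[1] K.-Y. Guo, Y.-W. Wang, X.-K. Liu, and Z.-W. Liu, "Fast distributed algorithm for aggregative games in malicious environment," arXiv:2511.22919, 2025.

[2] J. Koshal, A. Nedić, and U. V. Shanbhag, "Distributed algorithms for aggregative games on graphs," *Operations Research*, 2016.

[3] M. Yemini, A. Nedić, A. Goldsmith, and S. Gil, "Characterizing trust and resilience in distributed consensus for cyberphysical systems," *IEEE Trans. Robotics*, 2022.

[4] O. E. Akgün, A. K. Dayı, S. Gil, and A. Nedić, "Learning trust over directed graphs in multiagent systems," arXiv:2212.02661, 2022.

[5] F. Mallmann-Trenn, M. Cavorsi, and S. Gil, "Crowd vetting: Rejecting adversaries via collaboration with application to multi-robot flocking," arXiv:2012.06291, 2020.

[6] M. Cavorsi, F. Mallmann-Trenn, D. Saldaña, and S. Gil, "Dynamic crowd vetting: Collaborative detection of malicious robots in dynamic communication networks," arXiv:2304.00551, 2023.

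[7] N. Alon, E. Mossel, and R. Pemantle, "Distributed corruption detection in networks," *Theory of Computing*, 2020.

[8] R. Alweiss, "Noisy corruption detection," arXiv:1908.07493, 2019.

[9] E. Upfal, "Tolerating a linear number of faults in networks of bounded degree," *Information and Computation*, 1994.

[10] S. Chatterjee, G. Pandurangan, and P. Robinson, "Byzantine-resilient counting in networks," in *Proc. IEEE ICDCS*, 2022.

[11] H. Yu, P. B. Gibbons, M. Kaminsky, and F. Xiao, "SybilLimit: A near-optimal social network defense against Sybil attacks," in *Proc. IEEE Symp. Security and Privacy*, 2008.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[13] A. Lubotzky, R. Phillips, and P. Sarnak, "Ramanujan graphs," *Combinatorica*, 1988.

[14] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families I: Bipartite Ramanujan graphs of all degrees," *Annals of Mathematics*, 2015.

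[15] Y. I. Ingster, "Some problems of hypothesis testing leading to infinitely divisible distributions," *Mathematical Methods of Statistics*, 1997.

[16] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Annals of Statistics*, 2019.

[17] J.-Y. Cai, M. Fürer, and N. Immerman, "An optimal lower bound on the number of variables for graph identification," *Combinatorica*, 1992.

[18] D. Dolev, "The Byzantine generals strike again," *Journal of Algorithms*, 1982.
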